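# LEARNING UNDER INCOHERENCE: A SHORT PROOF WITHOUT COVERING NUMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of COLORS (Mandal et al., 2026), which bounds the excess risk of a low-rank adapter trained orthogonally to the residuals of earlier tasks. The original proof discretizes the hypothesis class with the Candès–Plan covering lemma. We instead parametrize the class by a product of two balls and shrink this convex set toward the empirical minimizer. The shrunken copy has more volume than the set of parameters that overfit, so it contains a point that generalizes, and one such point suffices. Beyond basic linear algebra and integration, the proof uses only Hoeffding's inequality. It yields the full theorem at every sample size, with a slightly smaller explicit bound.

## 1 INTRODUCTION AND BACKGROUND

A continual learner that protects its old tasks must still leave room for new ones. COLORS (Mandal et al., 2026) lets a new task reuse a shared basis and add a low-rank adapter (Hu et al., 2022), which is projected away from all stored directions. Its Theorem A bounds the cost of this restriction. The excess risk is at most an *estimation* term, set by the number of trainable parameters, plus an *approximation* term, set by the rank budget and the overlap with earlier tasks.

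Estimation is the harder part, because the learned adapter depends on the sample and ranges over an infinite, generally nonconvex class. The usual tools are covering numbers (Candès & Plan, 2011), Rademacher complexity (Maurer, 2016; Arunan, 2026) and PAC-Bayes inequalities (Alquier, 2021). Covering requires building and counting a net of low-rank matrices. Rademacher bounds require symmetrization followed by contraction or chaining, and the usual PAC-Bayes bounds require a change of measure. The only earlier proof of Theorem A that we know of is the original, which uses covering.[1]

We show that **one comparison of volumes** is enough. It combines two older ideas: shrinking a convex set toward a chosen point (Blum & Kalai, 1999), and bounding the volume of bad hypotheses by Fubini's theorem (McAllester, 1999; Blanchard & Fleuret, 2006). Our contribution is to bring them to this problem through a parametrization that loses nothing in the constants. The complete proof is in Appendix C.2 and assumes no lemma from the COLORS paper.

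[1] Appendix B compares these approaches and credits each borrowed step.

## 2 METHOD: SHRINKING THE PARAMETER SET

We fix one layer and one task, drop the task index, and write $n$ for the sample size (called $S_t$ in COLORS). We first recall the class of adapters and then give it convex coordinates.

### 2.1 The Constrained Class

Adapters are $o\times i$ matrices with the Frobenius inner product. Orthonormal *atoms* $A_1,\dots,A_c$ span a subspace $\mathcal S$, and $S\gamma=\sum_j\gamma_jA_j$. The residuals of earlier tasks span a subspace $\mathcal Q\perp\mathcal S$. Let $\mathcal W=(\mathcal S\oplus\mathcal Q)^\perp$, and let $P_{\mathcal S},P_{\mathcal Q},P_{\mathcal W}$ be the orthogonal projections. Given a rank $\rho\ge1$ and a radius $b>0$, the learner minimizes empirical risk over

$$\mathcal H=\big\{S\gamma+P_{\mathcal W}d\;:\;\operatorname{rank}(d)\le\rho,\ \ \|\gamma\|_2^2+\|d\|_F^2\le b^2\big\}.\tag{1}$$

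### 2.2 Two-Block Parametrization

We write $d=BC$ with $B\in\mathbb R^{o\times\rho}$ and $C\in\mathbb R^{\rho\times i}$. The factor $B$ is measured in operator norm, and the remaining parameters form a single Euclidean block $v=(\gamma,C)$:

$$\Theta=\big\{B:\|B\|_{\rm op}\le1\big\}\times\big\{v:\|\gamma\|_2^2+\|C\|_F^2\le b^2\big\},\qquad \Phi(B,v)=S\gamma+P_{\mathcal W}(BC).\tag{2}$$

The set $\Theta$ is compact and convex with nonempty interior in $\mathbb R^q$, where

$$q=c+\rho(o+i)$$

is the number of trainable parameters.

**Proposition 1 (Shrinking).** *We have $\mathcal H\subseteq\Phi(\Theta)$. For all $\theta,\theta'\in\Theta$ and $\varepsilon\in[0,1]$,*

$$\big\|\Phi\big((1-\varepsilon)\theta+\varepsilon\theta'\big)-\Phi(\theta)\big\|_F\le4b\varepsilon .$$

Thus every adapter in $\mathcal H$ is approximated to within $4b\varepsilon$ by a fraction at least $\varepsilon^q$ of all parameters. This fact takes the place of the covering lemma.

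## 3 WHY IS ONE GOOD POINT ENOUGH? A VOLUME ANALYSIS

Let $D^*$ be the oracle adapter and $E=D^*-P_{\mathcal S}D^*$ its private part. Let $K=\dim\mathcal Q$, and let $G$ be the Gram matrix of the normalized stored residuals. Under $\mu$-incoherence, the cosine between $E$ and each stored residual is at most $\mu$ in absolute value.

**Theorem A (Learning under incoherence, informal; Mandal et al., 2026).** *Suppose that the loss is bounded and $L$-Lipschitz, inputs have norm at most one, and $\|D^*\|_F\le b$. Under $\mu$-incoherence with $\lambda_{\min}(G)>0$, an empirical risk minimizer $\widehat D\in\mathcal H$ satisfies, with high probability,*

$$\mathcal R(\widehat D)-\mathcal R(D^*)\le\underbrace{\tilde{\mathcal O}\big(\sqrt{q/n}\big)}_{\text{estimation}}+\underbrace{L\Big(\frac{\mu\sqrt K}{\sqrt{\lambda_{\min}(G)}}\|E\|_F+\operatorname{tail}_\rho(P_{\mathcal W}D^*)\Big)}_{\text{approximation}},$$

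*where $\mathcal R$ is the population risk and $\operatorname{tail}_\rho$ is the error of the rank-$\rho$ truncated singular value decomposition (SVD).*

The **approximation term** bounds the excess risk of one explicit comparator in $\mathcal H$. For the **estimation term**, call a parameter *bad* if the sample substantially understates its risk relative to that comparator. We choose the threshold so that each fixed parameter is bad with probability at most $\delta n^{-q}$. With probability at least $1-\delta$, bad parameters then fill less than a fraction $n^{-q}$ of $\Theta$. Shrinking $\Theta$ by a factor $n$ toward the learned parameter leaves exactly that fraction, so the shrunken copy contains a good point. Proposition 1 transfers the guarantee from that point to $\widehat D$.

## 4 DISCUSSION AND LIMITATIONS

Table 1 lists the steps that are removed. Nets are themselves counted by comparing volumes, after choosing a maximal separated set. Applying the comparison directly to the bad set makes the separated sets, the nets and the union bound unnecessary.

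Table 1: The two proofs of Theorem A. Apart from the last row, the explicit bounds are identical.

| Step | Mandal et al. (2026) | This paper |
|---|---|---|
| Size of the class | Candès–Plan lemma (three nets), extended from the sphere to the ball, and a fourth net for $\gamma$ | Proposition 1 and scaling of volume |
| Probability | Two-sided Hoeffding, union bound over the product net | One-sided Hoeffding, Markov's inequality for the bad volume |
| Comparators | Population minimizer over the class, then an explicit adapter | The explicit adapter alone |
| Overlap | Projection formula with $G^{-1}$ | Cauchy–Schwarz |
| Complexity in the bound | $(q+\rho)\ln(9n)+\ln(2/\delta)$ | $q\ln n+\ln(1/\delta)$ |

The numerical gain is small and the rate is unchanged. We also keep the model of the original theorem: a single layer, exact empirical minimization, and exact orthogonality between atoms and stored residuals.

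## AI USE STATEMENT

This paper, including its proof, was written by a language model. The proof has not been checked in a proof assistant.

## A APPENDIX ORGANIZATION

Appendix B traces the ingredients of the argument to their sources. Appendix C states the assumptions and proves Proposition 1 and the explicit form of Theorem A.

## B RELATED WORK

**Risk bounds for low-rank adapters.** Theorem A is due to Mandal et al. (2026), whose analysis parallels that of Share (Kaushik et al., 2026). Our comparator is the one in their Proposition S1, and our overlap estimate reproves the first inequality of their Proposition S2. Their estimation step uses Lemma 3.1 of Candès & Plan (2011), which covers the three SVD factors separately. From that lemma we keep the idea of normalizing the factors and changing them one at a time, but we discretize none of them.

**Rademacher methods.** Arunan (2026) gives faster rates for LoRA by localization and chaining, under realizability and curvature assumptions that Theorem A does not make. Vector contraction (Maurer, 2016), applied to the whole Frobenius ball, gives a complexity term of order $Lb\sqrt{o/n}$. This suffices for the informal rate. It does not imply the explicit inequality, in which $Lb$ multiplies only $1/n$. Our proof gives the explicit inequality without symmetrization or contraction.

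**Volume arguments in learning.** Generalization bounds based on volume in parameter space go back to Shawe-Taylor & Williamson (1997) and McAllester (1999). Our Fubini step is closest to Proposition 2 of Blanchard & Fleuret (2006), which controls the proportion of bad hypotheses in a data-dependent set of fixed volume. Grünwald & Mehta (2016) analyze an empirical minimizer through the uniform distribution on a small ball around it; see also Alquier (2021, Example 4.7). The shrunken copy comes from the analysis of universal portfolios by Blum & Kalai (1999). Its volume is known exactly, even at a boundary point. Since we need only one good point in it, no randomized predictor or divergence appears.

## C FORMAL SETUP AND PROOFS

### C.1 Setup and Assumptions

The base weight $W_0$, the atoms and the stored residuals are fixed before $n\ge1$ i.i.d. examples $(x,y)$ are drawn. For a measurable loss $\ell$, let $\mathcal R(D)$ be the expectation of $\ell((W_0+D)x,y)$ and $\widehat{\mathcal R}(D)$ its sample mean. For a matrix $M$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, put $\operatorname{tail}_\rho(M)=(\sum_{j>\rho}\sigma_j^2)^{1/2}$.

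**Assumption 1 (Regularity).** *Each $\ell(\cdot,y)$ is $L$-Lipschitz with values in $[0,\ell_{\max}]$, and $\|x\|_2\le1$.*

Since $\|(D-D')x\|_2\le\|D-D'\|_F$, both $\mathcal R$ and $\widehat{\mathcal R}$ are $L$-Lipschitz in Frobenius norm.

**Assumption 2 (Bounded oracle).** *The oracle $D^*$ is a fixed matrix with $\|D^*\|_F\le b$.*

**Assumption 3 (Incoherence).** *The space $\mathcal Q$ is spanned by normalized stored residuals $u_1,\dots,u_K$ whose Gram matrix $G$ has $\lambda=\lambda_{\min}(G)>0$. With $E=D^*-P_{\mathcal S}D^*$, we have $|\langle u_j,E\rangle_F|\le\mu\|E\|_F$ for every $j$.*

All three follow from the hypotheses of the original theorem. If $K=0$, we read $\sqrt{K/\lambda}$ as zero.

We use Hoeffding's inequality (Hoeffding, 1963) in the following form. If $X_1,\dots,X_n$ are i.i.d. with values in $[-\ell_{\max},\ell_{\max}]$ and $\xi>0$, then

$$\Pr\Big(\mathbb EX_1-\frac1n\sum_kX_k>\xi\Big)\le\exp\Big(-\frac{n\xi^2}{2\ell_{\max}^2}\Big).\tag{3}$$

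### C.2 Shrinking and Learnability Proofs

*Proof of Proposition 1.* Take $(\gamma,d)$ as in (1). Let the columns of $B$ be an orthonormal basis of the column space of $d$, padded with zero columns, and put $C=B^\top d$. Then $BC=d$, $\|B\|_{\rm op}\le1$ and $\|C\|_F=\|d\|_F$. Hence $\mathcal H\subseteq\Phi(\Theta)$.

On $\Theta$ we have $\|\Phi\|_F^2=\|\gamma\|_2^2+\|P_{\mathcal W}(BC)\|_F^2\le b^2$. Let $(B_\varepsilon,v_\varepsilon)=(1-\varepsilon)(B,v)+\varepsilon(B',v')$. Because $\Phi$ is affine in each block separately,

$$\Phi(B_\varepsilon,v_\varepsilon)-\Phi(B,v)=\varepsilon\big[\Phi(B',v)-\Phi(B,v)\big]+\varepsilon\big[\Phi(B_\varepsilon,v')-\Phi(B_\varepsilon,v)\big].$$

All four arguments on the right lie in $\Theta$, so the norm is at most $4b\varepsilon$. □

**Theorem A (Learning under incoherence).** *Under Assumptions 1–3, let $\delta\in(0,1)$ and $q=c+\rho(o+i)$. With probability at least $1-\delta$, every minimizer $\widehat D$ of $\widehat{\mathcal R}$ over $\mathcal H$ satisfies*

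$$\mathcal R(\widehat D)-\mathcal R(D^*)\le\frac{8Lb}{n}+\underbrace{2\ell_{\max}\sqrt{\frac{q\ln n+\ln(1/\delta)}{2n}}}_{\xi}+L\Big(\mu\sqrt{\frac K\lambda}\,\|E\|_F+\operatorname{tail}_\rho(P_{\mathcal W}D^*)\Big).\tag{4}$$

*Proof of Theorem A.*

*Approximation.* Let $d$ be the rank-$\rho$ truncated SVD of $M=P_{\mathcal W}D^*$, and put $D_\circ=P_{\mathcal S}D^*+P_{\mathcal W}d$. This adapter does not depend on the sample. It lies in $\mathcal H$ because

$$\|P_{\mathcal S}D^*\|_F^2+\|d\|_F^2\le\|P_{\mathcal S}D^*\|_F^2+\|M\|_F^2\le b^2 .$$

Its error is $D^*-D_\circ=z+P_{\mathcal W}(M-d)$, where $z=P_{\mathcal Q}D^*=P_{\mathcal Q}E$. Write $z=\sum_ja_ju_j$, so that $\|z\|_F^2=a^\top Ga\ge\lambda\|a\|_2^2$. Incoherence and Cauchy–Schwarz give

$$\|z\|_F^2=\langle z,E\rangle_F\le\mu\|E\|_F\sum_j|a_j|\le\mu\|E\|_F\sqrt{K/\lambda}\;\|z\|_F .$$

Hence $\|z\|_F\le\mu\sqrt{K/\lambda}\,\|E\|_F$, and

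$$\mathcal R(D_\circ)-\mathcal R(D^*)\le L\|D^*-D_\circ\|_F\le L\Big(\mu\sqrt{K/\lambda}\,\|E\|_F+\operatorname{tail}_\rho(M)\Big).\tag{5}$$

*Estimation.* Define the $2L$-Lipschitz function

$$Z(D)=\big[\mathcal R(D)-\mathcal R(D_\circ)\big]-\big[\widehat{\mathcal R}(D)-\widehat{\mathcal R}(D_\circ)\big]$$

and the bad set $\mathcal B=\{\theta\in\Theta:Z(\Phi(\theta))>\xi\}$. For fixed $\theta$, apply (3) to the loss of $\Phi(\theta)$ minus the loss of $D_\circ$. This gives $\Pr(\theta\in\mathcal B)\le\delta n^{-q}$. By Fubini's theorem, $\mathbb E\operatorname{vol}(\mathcal B)\le\delta n^{-q}\operatorname{vol}(\Theta)$. By Markov's inequality, with probability at least $1-\delta$,

$$\operatorname{vol}(\mathcal B)<n^{-q}\operatorname{vol}(\Theta).$$

Fix a sample for which this holds, and use Proposition 1 to write $\widehat D=\Phi(\hat\theta)$ with $\hat\theta\in\Theta$. The set $(1-\frac1n)\hat\theta+\frac1n\Theta$ lies in $\Theta$ by convexity and has volume exactly $n^{-q}\operatorname{vol}(\Theta)$. It therefore contains a point $\theta\notin\mathcal B$, and Proposition 1 gives $\|\Phi(\theta)-\widehat D\|_F\le4b/n$. Since $\widehat{\mathcal R}(\widehat D)\le\widehat{\mathcal R}(D_\circ)$,

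$$\mathcal R(\widehat D)-\mathcal R(D_\circ)\le Z(\widehat D)\le Z(\Phi(\theta))+2L\cdot\frac{4b}{n}\le\xi+\frac{8Lb}{n}.\tag{6}$$

The sum of (5) and (6) is (4). □

### C.3 Recovering the Original Statements

The explicit theorem in Appendix D.3 of Mandal et al. (2026) is (4) with $q\ln n+\ln(1/\delta)$ replaced by the larger quantity $(q+\rho)\ln(9n)+\ln(2/\delta)$. It therefore follows for every $n$ and $\delta$. Their main-text version also follows. The first two terms of (4) are $\tilde{\mathcal O}(\sqrt{q/n})$ because $1/n\le\sqrt{q/n}$, and replacing $K$ by $\dim(\mathcal S\oplus\mathcal Q)$ can only increase the last term.
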